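\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\I}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cB}{\mathcal B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\op}{\mathrm{op}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\res}{res}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{Incremental gains add in squares: a small gain theorem\\ for signed networks on doubling graphs of large degree}
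\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider finite or infinite networks of globally Lipschitz, $L^2$ stable nonlinear subsystems with finite incremental gains. The underlying graph is doubling and has large degree $d$, each gain is $O(d^{-1/2})$, and at most $\sqrt d$ types of subsystem occur near any node. The usual small gain condition adds the gains of the incoming links, which is correct for the worst signs of the couplings. We show that for generic signs the gains add in squares. If the gain operator formed with the Euclidean norm satisfies the small gain condition with a fixed margin and bounded scaling, then some choice of signs makes the network exponentially input-to-state stable (ISS) for all admissible subsystems at once. For networks with at most $e^{cd}$ nodes, all but an exponentially small fraction of the choices do. An ISS Lyapunov function is constructed, with bounds independent of size and degree. For random signs on the complete graph the threshold is optimal, and it is exactly halved if ordinary gains replace incremental ones and signals of any fixed dimension are allowed.
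\end{abstract}

\section{Introduction}

A large system is often known only through its components and the links between them. Small gain theorems deduce stability from one gain per link. For two nonlinear systems they go back to \cite{Zam}, and in the ISS framework to \cite{JTP}. Dashkovskiy, R\"uffer and Wirth \cite{DRW} treat general finite networks. They collect the gains in a matrix $\Gamma$, combine the gains entering one subsystem by a monotone aggregation function $\mu$, and obtain an ISS Lyapunov function from a small gain condition on the resulting operator $\Gamma_\mu$. For infinite networks see \cite{MKG,Kaw}.

The gain matrix does not record signs. If subsystem $i$ is driven by
\[
w_i=\sum_j\pm\gamma_{ij}y_j ,
\]
then the aggregation is a sum, and this is sharp when all signs are positive. With $d$ incoming links of gain $\gamma$ the condition is $\gamma d<1$. When the signs are mixed, one hopes for cancellation and for the condition $\gamma\sqrt d<1$, which belongs to the Euclidean norm as aggregation function. The discrepancy grows with $d$, so it matters most for large, well connected systems.

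The Euclidean condition is familiar from related problems. It governs mean square stability when the couplings are white noise in time \cite{LS}. It locates the eigenvalues of random matrices \cite{May,AEK}, and it is the threshold in the mean field theory of random neural networks \cite{SCS,ASS} and in counts of their equilibria \cite{WT}. None of this gives global stability of a nonlinear network with fixed signs. Mean field theory follows initial states that are independent of the couplings, whereas ISS concerns all states and inputs; this distinction is stressed in \cite{WG}. Nor does a single subsystem obey an ISS estimate with Euclidean aggregation, because its neighbors can align with the signs. One can apply the classical small gain theorem to the norm of the signed matrix. For random signs this gives about $2\gamma\sqrt d<1$, and so does the bound for the signings of \cite{MSS}, although special gain matrices admit signings of smaller norm. Multipliers that exploit repeated nonlinearities are studied in \cite{DRMJ}.

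In this paper we show that the Euclidean condition is nevertheless sufficient for global stability. The subsystems may have arbitrary Lipschitz dynamics of arbitrary dimension, subject to an $L^2$ stability estimate and an incremental gain bound. The gains may be arbitrary numbers of size $O(d^{-1/2})$ on a doubling graph of large degree $d$, which may be infinite. Each neighborhood may contain up to $\sqrt d$ types of subsystem. Then one sign pattern stabilizes the network for all such dynamics simultaneously. To our knowledge this has not been shown before. In contrast to \cite{DRW}, the gains are linear and the graph is restricted. The required degree is not explicit.

The proof reduces the problem to an equation $X=J\Phi(X)$ for sampled signals, where $J$ is the signed gain matrix. We compare its solutions with signals $X=A+W$, where $A$ is Gaussian and $W$ is the part that can be gained by aligning with the signs. The two parts circulate in different feedback loops, and the Euclidean condition makes both loops contractive. The resulting bound does not depend on the number of samples, which allows us to pass to long time intervals. The comparison is a matrix form of Gordon's inequality \cite{Gor}. Matrix versions for min--max values have recently appeared in \cite{MG,MC}. We need a version for equations with a variance profile, and we prove it using ideas from spin glass theory \cite{Pan13,Pan18}.

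The paper is organized as follows. Section~\ref{sec:prelim} states the problem and Section~\ref{sec:ex} gives examples. Section~\ref{sec:main} contains the two main results, the existence of suitable signs and the construction of the Lyapunov function. The proof of the first is postponed to Section~\ref{sec:signs}. Section~\ref{sec:complete} treats sharpness, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and conventions}
We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, $\|\cdot\|_\op$ for the operator norm, $\|\cdot\|_T$ for the norm in $L^2(0,T)$, and $\preceq$ for the semidefinite order. The entries $X_i\in\R^K$ of an array $X$ are called its rows, and are written as column vectors. Matrices act by $(JX)_i=\sum_jJ_{ij}X_j$, and families of maps by $\Phi(X)_i=\Phi_i(X_i)$. The array $1_DX$ is obtained by setting the rows outside $D$ to zero. A map is \emph{nonexpansive} if it is $1$-Lipschitz. We fix $\kappa\ge1$ and $\theta\in(0,1)$.

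\subsection{Problem statement}
Let $\I$ be the finite or countable node set of a connected undirected graph, and let $B(i,r)$ be the closed ball of radius $r$ around $i$. We consider the network
\begin{equation}\label{eq:net}
\dot x_i=f_i(x_i,w_i,u_i),\qquad y_i=h_i(x_i),\qquad w_i=\sum_jJ_{ij}y_j,\qquad J_{ij}=\xi_{ij}\gamma_{ij}.
\end{equation}
The states $x_i$ and external inputs $u_i$ are finite dimensional, and $w_i,y_i\in\R^q$ for a given $q\le\kappa$. The matrix $\Gamma=(\gamma_{ij})$ is nonnegative, and $\xi=(\xi_{ij})$ with $\xi_{ij}=\pm1$ is the \emph{sign pattern}. No symmetry is imposed on $\Gamma$ or $\xi$.

\begin{assumption}\label{ass:graph}
There is a number $d$, called the degree, such that for all $i,j\in\I$:
\begin{enumerate}
\item[(i)] $d\le\#B(i,1)\le\kappa d$, and $\#B(i,2r)\le\kappa\,\#B(i,r)$ for all integers $r\ge1$;
\item[(ii)] $\gamma_{ij}\le\kappa/\sqrt d$, and $\gamma_{ij}=0$ unless $j\in B(i,1)$;
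\item[(iii)] each node carries a label $\tau(i)$, its \emph{type}, and $B(i,2)$ contains at most $\sqrt d$ types.
\end{enumerate}
\end{assumption}

Condition (i) holds for complete graphs and for lattices with interactions of any finite range. It implies $\#B(i,r)\le\kappa^2r^{\log_2\kappa}d$. Gains may vanish on any set of edges.

\begin{definition}\label{def:adm}
The subsystems are \emph{admissible} if $(f_i,h_i)$ depends only on $\tau(i)$, both maps are $\kappa$-Lipschitz and vanish at the origin, and for $u_i=0$, all $T>0$ and all $w_i,w_i'\in L^2(0,T)$ the solutions of the isolated subsystem satisfy
\begin{align}
\|x_i\|_T&\le\kappa\big(|x_i(0)|+\|w_i\|_T\big),\label{eq:H1}\\
\|y_i-y_i'\|_T&\le\|w_i-w_i'\|_T+\kappa|x_i(0)-x_i'(0)|.\label{eq:H2}
\end{align}
\end{definition}

The incremental gain in \eqref{eq:H2} has been normalized to one by scaling $w_i$. Thus $\gamma_{ij}$ is the incremental gain from $y_j$ to $y_i$.

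\subsection{Stability}
A weight $\omega:\I\to(0,\infty)$ is \emph{$c$-slow} if $\omega_i\le e^c\omega_j$ for adjacent $i,j$. Let $\ell^2_\omega$ be the Hilbert space with norm $|x|_\omega^2=\sum_i\omega_i^2|x_i|^2$. The right hand side of \eqref{eq:net} is globally Lipschitz on this space, so solutions exist for all time. We aim at exponential ISS,
\begin{equation}\label{eq:ISS}
|x(t)|_\omega\le Ce^{-ct}|x(0)|_\omega+C\operatorname*{ess\,sup}_{s\le t}|u(s)|_\omega .
\end{equation}
The basic case is $\omega=1$. Other weights will serve to treat signals that do not decay in space.

\subsection{Euclidean aggregation}
With the Euclidean norm as aggregation function, the gain operator of \cite{DRW} is
\[
\Gamma_\mu(s)_i=\Big(\sum_j\gamma_{ij}^2s_j^2\Big)^{1/2}.
\]
It is homogeneous. For a finite network, the condition $\Gamma_\mu\not\ge\id$ means that the matrix $(\gamma_{ij}^2)$ has spectral radius less than one, and then some ray $r\mapsto r\sigma$ is an $\Omega$-path \cite[Section~7]{DRW}. We use the quantitative form
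\begin{equation}\label{eq:SG}\tag{SG}
\Gamma_\mu(\sigma)\le\theta\sigma\quad\text{for some }\sigma\in[1,\kappa]^\I .
\end{equation}

\section{Examples}\label{sec:ex}

\subsection{Linear and incrementally dissipative systems}
A linear system $\dot x=Ax+Bw+u$, $y=Cx$, with $A$ Hurwitz and $H^\infty$ gain from $w$ to $y$ at most one, is admissible for large $\kappa$. More generally, let $f,h$ be Lipschitz and vanish at the origin. Suppose that a function $0\le V(x,x')\le a|x-x'|^2$ satisfies
\[
\dot V\le-a^{-1}|x-x'|^2+|w-w'|^2-|y-y'|^2
\]
along pairs of solutions with $u=0$. Integration gives \eqref{eq:H1} and \eqref{eq:H2} for large $\kappa$.

\subsection{Neural networks}
Consider a Cohen--Grossberg network with constant amplification,
\[
\dot x_i=-b(x_i)+\sum_j\xi_{ij}\gamma_{ij}s(x_j)+u_i .
\]
Here $b$ is Lipschitz with slope at least one, $s$ is nonexpansive, and $b(0)=s(0)=0$. The subsystems are admissible, since $\frac{d}{dt}(x-x')^2\le-(x-x')^2+(w-w')^2$. Place the neurons on $\mathbb Z^2$ and connect them with gain $\gamma$ within maximum distance $r$, so that $d=(2r+1)^2$. Summation of gains requires $\gamma(2r+1)^2<1$, whereas \eqref{eq:SG} holds if $\gamma(2r+1)\le\theta$.

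\section{Lyapunov functions}\label{sec:main}

The first main result is static. It replaces the bounds on $(\id-\Gamma_\mu)^{-1}$ that underlie the usual small gain theorems. It is essential that $C_*$ does not depend on $K$.

\begin{theorem}\label{thm:static}
There are $C_*,r_*\ge1$, depending only on $\kappa$ and $\theta$, such that for every $K$ there are $c>0$ and $d_0$ with the following property. Let Assumption~\ref{ass:graph} and \eqref{eq:SG} hold with $d\ge d_0$. Then there is a sign pattern for which
\begin{equation}\label{eq:static}
|JX|_\omega\le C_*|X|_\omega,\qquad |X|_\omega\le C_*|X-J\Psi(X)|_\omega .
\end{equation}
These bounds hold for all $1/r_*$-slow weights, all $X\in\ell^2_\omega$ with rows in $\R^K$, and all nonexpansive maps $\Psi_i:\R^K\to\R^K$ that vanish at $0$ and depend only on $\tau(i)$. If $\#\I\le e^{cd}$, then all but a fraction $e^{-cd}$ of the sign patterns have this property.
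\end{theorem}

The proof is given in Section~\ref{sec:signs}. We first derive the small gain theorem.

\begin{theorem}\label{thm:main}
There are $c,C,T,d_0>0$, depending only on $\kappa$ and $\theta$, with the following property. Let Assumption~\ref{ass:graph} and \eqref{eq:SG} hold with $d\ge d_0$. Then there is a sign pattern such that \eqref{eq:ISS} holds for every choice of admissible subsystems and every $c$-slow weight. If $\#\I\le e^{cd}$, then all but a fraction $e^{-cd}$ of the sign patterns have this property. For the patterns so obtained, an ISS Lyapunov function is
\begin{equation}\label{eq:V}
V_\omega(x)=\int_0^T\Big(1-\frac tT\Big)|\phi(t,x)|_\omega^2\,dt,
\end{equation}
where $\phi$ is the flow for $u=0$. It is locally Lipschitz, satisfies $c|x|_\omega^2\le V_\omega(x)\le C|x|_\omega^2$, and along solutions
\[
\dot V_\omega\le-\tfrac14|x|_\omega^2+C|u|_\omega^2\quad\text{almost everywhere.}
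\]
\end{theorem}

\begin{proof}
Put $C_1=2\kappa(1+\kappa C_*^2)$ and $T=2C_1^2$, and choose an integer $k\ge4\kappa^3C_*(1+C_*^2)T$. Take a sign pattern from Theorem~\ref{thm:static} for $K=kq$. All norms of arrays in this proof carry the weight $\omega$.

Let $\Pi$ be the orthogonal projection of $L^2(0,T;\R^q)$ onto the functions that are constant on each of $k$ equal subintervals. Identify its range isometrically with $\R^K$. For $v$ in this range let $\Psi_i(v)=\Pi y_i$, where $y_i$ is the output of subsystem $i$ for $w_i=v$, $u_i=0$ and zero initial state. By \eqref{eq:H2} these maps are allowed in \eqref{eq:static}.

Consider a solution of the network with $u=0$ and initial state $x^0$. From $|\dot y_i|\le\kappa^2(|x_i|+|w_i|)$ and \eqref{eq:H1} we get $\|\dot y\|_T\le2\kappa^3(|x^0|+\|w\|_T)$. Hence
\[
\eta:=\|w-\Pi w\|_T\le C_*\frac Tk\|\dot y\|_T\le\frac{|x^0|+\|w\|_T}{2(1+C_*^2)} .
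\]
Let $X=\Pi w=J\Pi y$. By \eqref{eq:H2}, $|\Pi y-\Psi(X)|\le\eta+\kappa|x^0|$. So \eqref{eq:static} gives $\|w\|_T\le\eta+C_*^2(\eta+\kappa|x^0|)$, and therefore $\|w\|_T\le(1+2\kappa C_*^2)|x^0|$. With \eqref{eq:H1} we obtain $\|x\|_T\le C_1|x^0|$.

This is the upper bound for $V_\omega$, and it shows that
\[
\frac{d}{ds}\Big|_{s=0}V_\omega(\phi(s,x))=-|x|^2+\frac1T\int_0^T|\phi(t,x)|^2dt\le-\frac12|x|^2 .
\]
The vector field is Lipschitz in $x$ with constant $\Lambda=\kappa(1+\kappa C_*)$. The lower bound for $V_\omega$ follows from $|\phi(t,x)|\ge e^{-\Lambda t}|x|$. Gronwall's lemma also gives
\begin{equation}\label{eq:Vlip}
|V_\omega(x)-V_\omega(x')|\le Te^{2\Lambda T}(|x|+|x'|)\,|x-x'| .
\end{equation}
An input changes the vector field by at most $\kappa|u|$, so it adds at most $2\kappa Te^{2\Lambda T}|x||u|$ to $\dot V_\omega$. Young's inequality gives the dissipation inequality, and integration gives \eqref{eq:ISS}.
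\end{proof}

Taking the maximum over local estimates gives a bound that is uniform in space.

\begin{corollary}
For the sign patterns of Theorem~\ref{thm:main}, the estimate \eqref{eq:ISS} also holds, with a different $C=C(\kappa,\theta)$, in the norm
\[
|x|_{\rm loc}=\sup_{o\in\I}\,d^{-1/2}|1_{B(o,1)}x| .
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:ISS} with $\omega_i=e^{-c\dist(o,i)}$ and take the supremum over $o$. We have $|1_{B(o,1)}x|\le e^c|x|_\omega$. Conversely, each node lies in at least $d$ unit balls. Hence $|x|_\omega^2\le e^{2c}|x|_{\rm loc}^2\sum_j\omega_j^2$, and the sum is $O(d)$ by polynomial growth.
\end{proof}

\begin{remark}
Subsystems of one type need only agree approximately. By \eqref{eq:Vlip}, stability persists if each $f_i$ is changed by a Lipschitz term bounded by $\eps(|x_i|+|w_i|)$, where $\eps>0$ depends only on $\kappa$ and $\theta$.
\end{remark}

\section{Construction of the signs}\label{sec:signs}

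Until Section~\ref{sec:glue} we work with $N$ nodes and write $\|X\|=N^{-1/2}|X|$. Let $\cB_R$ be the set of arrays whose rows have length at most $R$. Given $L$ and an integer $b$, a nonnegative $N\times N$ matrix $S$ is a \emph{profile} if
\begin{equation}\label{eq:profile}
S_{ij}\le L/N,\qquad S\mathbf 1\le\theta^2\mathbf 1,\qquad S^T\nu\le\theta^2\nu\quad\text{for some }\nu\in\{1,\dots,b\}^N .
\end{equation}
Its \emph{random signing} is $J=(\xi_{ij}S_{ij}^{1/2})$ with independent uniform signs. For a nonempty set $\cS$ of pairs of arrays put
\[
\res(J,\cS)=\inf_{(X,Y)\in\cS}\|X-JY\| .
\]
Asymptotic statements refer to $N\to\infty$ with the numerical parameters fixed, and are uniform in all other data. An event is \emph{overwhelming} if, in this sense, it has probability at least $1-e^{-cN}$ for some $c>0$ and all large $N$.

We use Gaussian concentration, the Gaussian Poincar\'e inequality and McDiarmid's inequality. We also use the following bound \cite[Section~4.4]{Ver}. If the entries of $J$ are independent, and are centered Gaussians or multiples of random signs with variances at most $L/N$, then $\|J\|_\op\le C\sqrt L(1+t)$ with probability at least $1-2e^{-t^2N}$, where $C$ is absolute.

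\subsection{Gaussian couplings}\label{sec:gauss}
Fix $m,K,L,R$. Let $I_1,\dots,I_m$ partition the nodes. Let $J$ have independent centered Gaussian entries, with $\E J_{ij}^2=s_{aj}\le L/N$ for $i\in I_a$. The \emph{overlap} of two arrays is the tuple $Q=(Q_a)_{a\le m}$ of $K\times K$ matrices
\[
Q_a(Y,Y')=\sum_js_{aj}Y_jY_j'^{\,T}.
\]
Let $\Delta$ be the distance from $Q$ to the set of tuples of symmetric positive semidefinite matrices.

Let $\cT$ be a finite set of pairs $\alpha=(X,Y)$ such that, for certain positive semidefinite matrices $\Sigma_a$,
\begin{equation}\label{eq:self}
\|Y\|\le R,\qquad |Q_a(Y,Y)-\Sigma_a|\le1/N\quad\text{for all }a .
\end{equation}
For a given function $\cH$ on $\cT$, brackets $\langle\cdot\rangle$ denote the average over independent samples $\alpha^1,\alpha^2,\dots$ from the probability measure proportional to $e^{\cH}$. Their overlaps are $Q^{ll'}$, and $\Delta$ refers to $Q^{12}$.

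The next lemma is a weak form of Panchenko's synchronization \cite{Pan18}. Its proof combines the Ghirlanda--Guerra perturbation with the argument for Talagrand's positivity principle, cf.\ \cite{Pan13}.

\begin{lemma}\label{lem:overlap}
There are centered Gaussian processes $g_x$ on $\cT$, indexed by $x\in[1,2]^{\mathbb N}$ and of variance $O(N^{2/3})$, with the following property. Let $\cH_t$, $t\in[0,1]$, be random functions on $\cT$, independent of these processes. Assume that $\log\sum_\alpha e^{\cH_t+g}$ has variance $O(N)$, uniformly in $t$ and in deterministic functions $g$. Form the brackets with $\cH_t+g_x$. Then the average of $\E\langle\Delta^2\rangle$ over uniformly distributed $(t,x)$ tends to zero.
\end{lemma}

\begin{proof}
\emph{Step 1: the perturbation.} A monomial in the entries of $Q^{12}$ is a scalar product $v(\alpha^1)\cdot v'(\alpha^2)$, where $v,v'$ are tensor products of the vectors $(s_{aj}^{1/2}Y_{jk})_j$. Its symmetrization under $Q\mapsto Q^T$ is the difference of the two kernels $\frac14(v\pm v')(\alpha^1)\cdot(v\pm v')(\alpha^2)$. These are positive semidefinite and are again polynomials in $Q^{12}$. Enumerate all of them as $k_1,k_2,\dots$, scaled so that $|k_p|\le1$ when all $|Q_a|\le LR^2$. They span the polynomials invariant under transposition. Take independent Gaussian processes $g_p$ with covariances $k_p$, and put
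\[
g_x=\sum_p\lambda_px_pg_p,\qquad\lambda_p=2^{-p}N^{1/3}.
\]
Fix $p$ and regard $\varphi=\log\sum_\alpha e^{\cH_t+g_x}$ as a convex function of $x_p\in[0,3]$. Its variance is $O(N)$. We have $\varphi'=\lambda_p\langle g_p\rangle$ and $\varphi''=\lambda_p^2\langle(g_p-\langle g_p\rangle)^2\rangle$. Gaussian integration by parts gives $|\E\varphi'|\le6\lambda_p^2$, so $\int_1^2\E\langle(g_p-\langle g_p\rangle)^2\rangle\,dx_p\le12$. Bounding $\varphi'$ above and below by difference quotients with step $y=N^{-1/12}$ gives
\[
\int_1^2\E|\varphi'-\E\varphi'|\,dx_p\le24\lambda_p^2y+O(\sqrt N/y)=O(N^{7/12}).
\]
Consequently
\begin{equation}\label{eq:GGerr}
\lambda_p^{-1}\,\E\big\langle|g_p-\E\langle g_p\rangle|\big\rangle\to0
\end{equation}
on average over $(t,x)$.

\emph{Step 2: the limit identities.} Suppose that the lemma fails. Along a subsequence we can choose $(t_N,x_N)$ so that \eqref{eq:GGerr} holds for every $p$, while $\E\langle\Delta^2\rangle$ stays away from zero. Passing to a further subsequence, the bounded exchangeable array $(Q^{ll'})$ converges in law.

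Let $f$ be a continuous function of the overlaps of the first $n$ samples. Integration by parts gives
\[
\E\langle fg_p(\alpha^1)\rangle=\lambda_px_p\,\E\Big\langle f\Big(\sum_{l\le n}k_p(Q^{1l})-nk_p(Q^{1,n+1})\Big)\Big\rangle .
\]
Subtract $\E\langle f\rangle$ times the same identity for $f=1$. By \eqref{eq:GGerr} and \eqref{eq:self}, the limit array satisfies
\begin{equation}\label{eq:GG}
n\,\E\big[fk(Q^{1,n+1})\big]=\E f\;\E k(Q^{12})+\sum_{l=2}^n\E\big[fk(Q^{1l})\big]
\end{equation}
for $k=k_p$. By approximation, \eqref{eq:GG} holds for all bounded measurable $f$ and all bounded measurable $k$ that are invariant under transposition.

\emph{Step 3: the support of the overlap.} Let $Q^*$ be in the support of the limit law of $Q^{12}$. Take a ball $O$ around $Q^*$, and put $\pi=\Prob(Q^{12}\in O\cup O^T)>0$. Let $\mathcal C_n$ be the event that $Q^{ll'}\in O\cup O^T$ for all $l<l'\le n$. By \eqref{eq:GG} and exchangeability,
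\[
\Prob\big(\mathcal C_n,\ Q^{l,n+1}\notin O\cup O^T\big)=\Prob(\mathcal C_n)(1-\pi)/n\qquad(l\le n).
\]
Hence $\Prob(\mathcal C_{n+1})\ge\pi\Prob(\mathcal C_n)$, and every $\mathcal C_n$ has positive probability. Large tournaments contain large transitive subtournaments. So, after reordering, there are arbitrarily large subarrays with $Q^{ll'}\in O$ for all $l<l'$.

Fix $a$. The block matrices $(Q_a^{ll'})_{l,l'}$ are positive semidefinite with bounded entries. Shrinking $O$ and using compactness, we obtain a bounded family of vectors $y_k^l$ in a Hilbert space with $y^l_k\cdot y^{l'}_{k'}=(Q_a^*)_{kk'}$ for all $l<l'$. Let $\bar y_k$ be weak limits along a common subsequence. Letting first $l'$ and then $l$ tend to infinity gives $(Q_a^*)_{kk'}=\bar y_k\cdot\bar y_{k'}$. Thus $Q_a^*$ is a Gram matrix. So $\Delta=0$ almost surely in the limit, a contradiction.
\end{proof}

Given matrices $\Sigma_a$, let $A$ be an array with rows $A_i\sim N(0,\Sigma_a)$ for $i\in I_a$. Let $H_a$ be the $K\times N$ matrix with columns $H_{aj}\sim N(0,s_{aj}\id)$, and let $H$ be the $mK\times N$ matrix obtained by stacking the $H_a$. All these Gaussian vectors are independent of each other and of $J$.

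\begin{proposition}\label{prop:compare}
Fix $\eps>0$. Let $\cS$ be a nonempty set of pairs with $\|X\|,\|Y\|\le R$, and put $\bar r=\E\res(J,\cS)$. There are deterministic $\Sigma_a\succeq0$ such that, with probability tending to one, some $(X,Y)\in\cS$ satisfies \eqref{eq:self} and
\[
\|X-A\|\le\|HY\|+\bar r+\eps .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: reduction to a finite set.} Put $\zeta=\eps/(1+\sqrt{mK})$. For every set under consideration, $\res(J,\cdot)$ is an $R\sqrt{L/N}$-Lipschitz function of the underlying standard Gaussians. Hence the bounded set
\[
\cS'=\{(X-X',Y):(X,Y)\in\cS,\ \|X'\|\le\bar r+\zeta\}
\]
has residual zero with probability tending to one. A sufficiently fine net in $\cS'$, of cardinality at most $e^{C_2N}$, has residual at most $\zeta/4$ with probability at least $1/2$. Split the net into $N^{O(1)}$ parts, each satisfying \eqref{eq:self} for suitable $\Sigma_a$. One part $\cT$ has residual at most $\zeta/4$ with probability at least $N^{-O(1)}$. By concentration,
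\begin{equation}\label{eq:feas}
\Prob\big(\res(J,\cT)\le\zeta/2\big)\to1 .
\end{equation}
It suffices to find $(X,Y)\in\cT$ with $\|X-A\|\le\|HY\|+\zeta\sqrt{mK}$.

\emph{Step 2: interpolation.} For $t\in[0,1]$ and $\alpha=(X,Y)\in\cT$ define
\begin{gather*}
E=X-\sqrt t\,JY-\sqrt{1-t}\,A,\qquad G_a=\zeta\,\id+\sqrt{(1-t)/N}\,H_aY,\\
Z_a=G_a^TG_a-\frac1N\sum_{i\in I_a}E_iE_i^T .
\end{gather*}
Choose a smooth function $\psi$ on tuples of symmetric matrices, with values in $[0,1]$ and compact support in the positive definite tuples, such that $\psi(Z)=1$ whenever $\frac12\zeta^2\id\preceq Z_a\preceq\zeta^2\id$ for all $a$. At $t=1$, some $\alpha$ has $\psi(Z)=1$ on the event in \eqref{eq:feas}. At $t=0$, taking traces shows that any $\alpha$ with $\psi(Z)>0$ has the required property. Let $p_N$ be the probability that such an $\alpha$ exists.

Fix $\beta>0$, put $\cH_t=\beta N\psi(Z)$, and let
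\[
F_x(t)=\frac1N\,\E\log\sum_{\alpha\in\cT}e^{\cH_t+g_x}.
\]
By Jensen's inequality, the perturbation changes this quantity by $O(N^{-1/3})$. So $F_x(1)\ge\beta-o(1)$ and $F_x(0)\le\beta p_N+C_2+o(1)$. We will show that $F_x(1)\le F_x(0)+o(1)$ on average over $x$. Then $\liminf p_N\ge1-C_2/\beta$, and the claim follows because $\beta$ is arbitrary.

\emph{Step 3: the derivative.} Let $P_a=\partial\psi/\partial Z_a$, a symmetric matrix. Put $U_i=2\beta P_aE_i$ for $i\in I_a$, and $B_a=2\beta G_aP_a$. Since $P_a=0$ unless $Z_a\succ0$, for every $\alpha$ we have
\begin{equation}\label{eq:key}
\sum_{i\in I_a}U_iU_i^T=4\beta^2NP_a(G_a^TG_a-Z_a)P_a\preceq NB_a^TB_a .
\end{equation}
Regard $\cH_t$ as a function of $\tilde J=\sqrt tJ$, $\tilde A=\sqrt{1-t}A$ and $\tilde H=\sqrt{1-t}H$. Its derivatives in $\tilde J_{ij}$, $\tilde A_i$ and $\tilde H_{aj}$ are $U_i^TY_j$, $U_i$ and $\sqrt NB_aY_j$. The variable $\Xi=1+\|J\|_\op+\|A\|+\|H\|_\op$ has bounded moments, and $\|E\|,\|U\|,|G_a|,|B_a|=O(\Xi)$. The squared gradient of $\cH_t$ in the standard Gaussians is therefore $O(N\Xi^2)$. By the Poincar\'e inequality, Lemma~\ref{lem:overlap} applies.

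The variances of $\tilde J,\tilde A,\tilde H$ are affine in $t$. Hence $2NF_x'(t)=\E\,\cL\log\sum_\alpha e^{\cH_t+g_x}$, where
\[
\cL=\sum_a\Big(\sum_{i\in I_a}\sum_js_{aj}\partial^2_{\tilde J_{ij}}-\sum_{i\in I_a}\tr\big(\Sigma_a\nabla^2_{\tilde A_i}\big)-\sum_js_{aj}\tr\nabla^2_{\tilde H_{aj}}\Big).
\]
Marking a second sample by primes, we obtain $2NF_x'(t)=\E\langle\cL\cH_t\rangle+\frac12\sum_a\E\langle D_a\rangle$ with
\begin{align*}
D_a={}&\sum_{i\in I_a}\sum_js_{aj}(U_i^TY_j-U_i'^TY_j')^2-\sum_{i\in I_a}(U_i-U_i')^T\Sigma_a(U_i-U_i')\\
&-N\sum_js_{aj}|B_aY_j-B_a'Y_j'|^2 .
\end{align*}
The first two parts of $\cL\cH_t$ combine to $\sum_a\sum_{i\in I_a}\tr[(Q_a(Y,Y)-\Sigma_a)\nabla^2_{E_i}\cH_t]$. Here $|\nabla^2_{E_i}\cH_t|=O(1+|E_i|^2/N)$. Also $|\nabla^2_{\tilde H_{aj}}\cH_t|=O(\Xi^2|Y_j|^2)$. By \eqref{eq:self}, $\cL\cH_t=O(\Xi^2)$.

To estimate $D_a$, drop the index $a$ and let $Q^+$ be the symmetric positive semidefinite matrix nearest to $Q(Y,Y')$. Expand the squares, use \eqref{eq:self}, and replace $Q(Y,Y')$ by $Q^+$. Up to an error $O(\Xi^2(1+N\Delta))$, this turns $D_a$ into
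\begin{multline*}
2\sum_iU_i^T(\Sigma-Q^+)U_i'-N\tr\big[B(\Sigma-Q^+)B^T+B'(\Sigma-Q^+)B'^T\big]\\
-N\tr\big[(B-B')Q^+(B-B')^T\big].
\end{multline*}
The last term is nonpositive. From $Q(Y-Y',Y-Y')\succeq0$ we get $\Sigma-Q^+\succeq-(\Delta+1/N)\id$. So, within the same error, $\Sigma-Q^+$ may be replaced by a positive semidefinite matrix. The first line is then nonpositive by the Cauchy--Schwarz inequality and \eqref{eq:key}. We conclude that
\[
F_x'(t)\le C\big(\E\langle\Delta^2\rangle\big)^{1/2}+C/N ,
\]
and Lemma~\ref{lem:overlap} completes the proof.
\end{proof}

\subsection{From Gaussian couplings to signs}
The next lemma combines weak regularity \cite{FK} with Lindeberg's method for smoothed minima \cite{Cha}.

\begin{lemma}\label{lem:univ}
Fix $K,L,R,b,\eps$. There is $m$ such that every profile $S$ has an associated profile $\bar S$, with the same $\nu$ and at most $m$ distinct rows, with the following property. Let $J$ be the random signing of $S$, and let $\bar J$ be Gaussian with variances $\bar S$. Then for each nonempty $\cS\subset\cB_R\times\cB_R$, the event $\res(J,\cS)\ge\E\res(\bar J,\cS)-2\eps$ is overwhelming.
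\end{lemma}

\begin{proof}
\emph{Step 1: the profile.} Let $\eta>0$, to be chosen later. Since $|S|\le L$, at most $L^2/\eta^2$ singular values of $S$ exceed $\eta$. The corresponding unit left singular vectors $v$ satisfy $\sqrt N|v_i|\le L/\eta$. Partition the nodes into boundedly many classes, on which $\nu$ is constant and each $\sqrt Nv$ varies by at most $\eta$. Let $\Pi$ average over the classes, and put $\bar S=\Pi S$. This is a profile, because $\bar S^T\nu=S^T\nu$. Since $|v-\Pi v|\le\eta$, we have $\|S-\bar S\|_\op\le(1+L)\eta$.

\emph{Step 2: truncation.} Put $\bar r=\E\res(\bar J,\cS)\le2R$. For $\#I\le\delta N$ let $r_I=\inf_\cS\|1_{I^c}(X-\bar JY)\|$. An almost minimizing pair can be chosen independently of the rows of $\bar J$ in $I$, and then $\E\|1_I(X-\bar JY)\|\le2R\sqrt\delta$. Thus $\E r_I\ge\bar r-2R\sqrt\delta$. By Gaussian concentration and a union bound, there is $\delta>0$, independent of $\eta$, such that $\min_Ir_I\ge\bar r-\eps$ with probability tending to one.

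Choose a smooth function $\rho$ on $\R^K$, constant outside a compact set, with $\min\{|e|^2,4R^2/\delta\}\le\rho(e)\le|e|^2$. Put
\[
D(J)=\inf_{\cS}\frac1N\sum_i\rho\big(X_i-(JY)_i\big).
\]
Distinguish whether or not more than $\delta N$ rows of $X-\bar JY$ have squared length above $4R^2/\delta$. This gives $D(\bar J)\ge\min\{4R^2,\min_Ir_I^2\}$. Hence $\E D(\bar J)\ge(\bar r-\eps)_+^2-o(1)$.

\emph{Step 3: exchange.} Replace $\cS$ by a fine net of cardinality $e^{O(N)}$, and $D$ by
\[
F(J)=-\frac1{\beta N}\log\sum_{(X,Y)}\exp\Big(-\beta\sum_i\rho\big(X_i-(JY)_i\big)\Big).
\]
The mesh and $\beta$ can be chosen independently of $\eta$ so that this changes $\E D(J)$ and $\E D(\bar J)$ by at most $\eps^2/8$. The rows of $Y$ and the derivatives of $\rho$ are bounded, so $\partial_{ij}^3F=O(1/N)$. Take $J,\bar J$ independent and let $J_t=\sqrt tJ+\sqrt{1-t}\bar J$. Taylor expansion in each entry gives
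\[
\frac d{dt}\E F(J_t)=\frac12\sum_{i,j}(S_{ij}-\bar S_{ij})\,\E\,\partial^2_{ij}F(J_t)+O(N^{-1/2}).
\]
With $E=X-JY$ and the brackets belonging to $F$,
\[
N\partial^2_{ij}F=\langle Y_j^T\nabla^2\rho(E_i)Y_j\rangle-\beta\langle(\nabla\rho(E_i)^TY_j)^2\rangle+\beta\langle\nabla\rho(E_i)^TY_j\rangle^2 .
\]
This is an average of sums of $3K^2$ products of a bounded factor depending on $i$ and a bounded factor depending on $j$. So the derivative is $O(\|S-\bar S\|_\op)+o(1)$. For small $\eta$ and large $N$ we obtain $\E D(J)\ge(\bar r-\eps)_+^2-\eps^2/2$.

Changing one row of $J$ changes $D(J)$ by $O(1/N)$. By McDiarmid's inequality, the event $D(J)\ge(\bar r-\eps)_+^2-\eps^2$ is overwhelming. Finally, $\res(J,\cS)^2\ge D(J)$.
\end{proof}

\subsection{Bounded signals}
We now use the small gain condition. The row bound in \eqref{eq:profile} controls the deviation from the Gaussian signal, and the vector $\nu$ controls the Gaussian signal itself. Put $C_0=\sqrt{2b}/(1-\theta)^2$.

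\begin{proposition}\label{prop:bounded}
Fix $K,L,R,\eps$. Let $J$ be the random signing of a profile, and let $\Phi_i:\R^K\to\R^K$ be deterministic nonexpansive maps with $|\Phi_i(0)|\le R$. Then the following event is overwhelming: for all $X,X'\in\cB_R$,
\[
\|X-X'\|\le C_0\big(\|X-J\Phi(X)\|+\|X'-J\Phi(X')\|\big)+\eps .
\]
\end{proposition}

\begin{proof}
Write $\mathbf X=(X,X')$ and $\mathbf\Phi(\mathbf X)=(\Phi(X),\Phi(X'))$, with rows in $\R^{2K}$. For $s>0$ let $\cS_s$ consist of the pairs $(\mathbf X,\mathbf\Phi(\mathbf X))$ with $X,X'\in\cB_R$ and $\|X-X'\|\ge s$. Suppose that it is nonempty. Take $\bar S,\bar J$ from Lemma~\ref{lem:univ} with parameters $2K$ and $3R$, and put $\bar r=\E\res(\bar J,\cS_s)$.

Proposition~\ref{prop:compare} provides a Gaussian array $\mathbf A=(A,A')$ and, with probability tending to one, a point of $\cS_s$ such that $\mathbf W=\mathbf X-\mathbf A$ satisfies
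\[
\|\mathbf W\|\le\|H\mathbf\Phi(\mathbf X)\|+\bar r+\eps\le\|H\|_\op\|\mathbf W\|+\|H\mathbf\Phi(\mathbf A)\|+\bar r+\eps .
\]
Below, $o(1)$ is meant in probability. The matrix $HH^T$ has bounded size, and its entries have variance $O(1/N)$. Its mean is diagonal, with the row sums of $\bar S$ as entries. Hence $\|H\|_\op\le\theta+o(1)$. Since $H$ and $\mathbf A$ are independent, $\E\|H\mathbf\Phi(\mathbf A)\|^2=O(1/N)$. This closes the first loop:
\[
\|\mathbf W\|\le\frac{\bar r+\eps}{1-\theta}+o(1).
\]
Let $\|X\|_\nu^2=N^{-1}\sum_i\nu_i|X_i|^2$. By the law of large numbers and \eqref{eq:self},
\[
\|A-A'\|_\nu^2=\frac1N\sum_j(\bar S^T\nu)_j|\Phi_j(X_j)-\Phi_j(X_j')|^2+o(1)\le\theta^2\|X-X'\|_\nu^2+o(1).
\]
This closes the second loop:
\[
\|X-X'\|_\nu\le\theta\|X-X'\|_\nu+\sqrt{2b}\,\|\mathbf W\|+o(1).
\]
Together these give the deterministic inequality $s\le C_0(\bar r+\eps)+o(1)$.

By Lemma~\ref{lem:univ}, the event $\res(J,\cS_s)\ge s/C_0-4\eps$ is overwhelming. Intersect these events over the finitely many $s\in\eps\mathbb N$ for which $\cS_s$ is nonempty. This proves the claim with $(4C_0+1)\eps$ in place of $\eps$.
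\end{proof}

\subsection{General signals}
A signal may concentrate its energy on a few nodes. We show that approximate solutions cannot do so.

\begin{proposition}\label{prop:sphere}
For every $M\ge1$ there is $C_3=C_3(\theta,b,M)$ with the following property. Fix $K,L$. Let $J$ be the random signing of a profile, and let $\Phi_i:\R^K\to\R^K$ be deterministic nonexpansive maps with $\Phi_i(0)=0$. Then the following event is overwhelming: either $\|J\|_\op>M$, or $\|X-J\Phi(X)\|\ge2/C_3$ for all $X$ with $\|X\|=1$.
\end{proposition}

\begin{proof}
Let $\eps>0$, to be chosen in terms of $C_0$ and $M$, and let $n=\lceil\eps^{-2}\rceil$. We construct thresholds $R_0<\dots<R_n$. For deterministic $Y\ne0$ the rows of $JY$ are independent, and Hoeffding's inequality gives $a=a(K,L)>0$ with
\begin{equation}\label{eq:subg}
\E\exp\big(a|(JY)_i|^2/\|Y\|^2\big)\le2 .
\end{equation}
Choose $R_0$ with $1+2e^{-aR_0^2/2}\le e^{a\eps^2/4}$.

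\emph{Step 1: removing a small set.} Suppose that $R_k$ has been chosen. Consider a set $I$ with $\#I\le N/R_{k+1}^2$, and a point $Z$ of a fixed $\eps$-net in the unit ball of the arrays supported on $I$. Let $J^I$ be $J$ with the rows and columns in $I$ set to zero. Let $z$ be $1_{I^c}JZ$ with the rows of length greater than $R_0$ set to zero. Choose, as a function of $(J^I,z)$, a minimizer $X^*$ over $\cB_{R_k}$ of
\[
e(X)=\|X-J^I\Phi(X)-z\| .
\]
We require that
\begin{enumerate}
\item[(a)] $\|z-1_{I^c}JZ\|\le\eps$;
\item[(b)] $\|X-X^*\|\le2C_0e(X)+\eps$ for all $X\in\cB_{R_k}$;
\item[(c)] $\|1_IJ(\Phi(X^*)+Z)\|\le\eps$.
\end{enumerate}
By \eqref{eq:subg} and the exponential Markov inequality, (a) fails with probability at most $e^{-a\eps^2N/4}$. For (b), note that $z$ is independent of $J^I$, which is the random signing of a profile. Condition on $z$ and apply Proposition~\ref{prop:bounded}, with radius $2R_k$, to the maps $\Phi_i(\cdot+z_i)$ and the arrays $X-z$ and $X^*-z$. Finally, $X^*$ is independent of the rows of $J$ in $I$. So (c) fails with probability at most $2^{\#I}\exp(-a\eps^2N/(R_k+1)^2)$.

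Apart from the factor $2^{\#I}$, these exponential rates do not depend on $R_{k+1}$. The number of pairs $(I,Z)$, counted with this factor, is at most $e^{\delta N}$, where $\delta\to0$ as $R_{k+1}\to\infty$. We can therefore choose $R_{k+1}$ so that (a)--(c) hold for all pairs on an overwhelming event. Do this for all $k<n$. We also require the conclusion of Proposition~\ref{prop:bounded} for $J$, $\Phi$ and the radius $R_n$.

\emph{Step 2: the estimate.} Assume these events and $\|J\|_\op\le M$. In this step the implied constants depend only on $C_0$ and $M$. Let $\|X\|=1$ and $r=\|X-J\Phi(X)\|$. For some $k<n$, the rows with $R_k<|X_i|\le R_{k+1}$ form an array of norm at most $\eps$. Let $I=\{i:|X_i|>R_{k+1}\}$, and let $X^\flat$ retain only the rows of length at most $R_k$. Choose the net point $Z$ within $\eps$ of $1_I\Phi(X)$. Then
\begin{equation}\label{eq:split}
\|X-J(\Phi(X^\flat)+Z)\|\le r+2M\eps .
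\end{equation}
The array $\Phi(X^\flat)$ vanishes on $I$. Restricting \eqref{eq:split} to $I^c$ and using (a) gives $e(X^\flat)=O(r+\eps)$. By (b), $\|X^\flat-X^*\|=O(r+\eps)$. Restricting \eqref{eq:split} to $I$ and using (c) now gives $\|1_IX\|=O(r+\eps)$.

Hence $\|X-X^\flat\|$ and $\|X^\flat-J\Phi(X^\flat)\|$ are $O(r+\eps)$. Proposition~\ref{prop:bounded} with $X'=0$ yields $\|X^\flat\|=O(r+\eps)$. Altogether $1\le C(r+\eps)$ with $C=C(C_0,M)$. Take $\eps=1/(2C)$ and $C_3=4C$.
\end{proof}

The bound on the number of types makes the estimate uniform in the maps, and hence also in the amplitude.

\begin{corollary}\label{cor:finite}
Fix $K,L,M$. Let $J$ be the random signing of a profile. Let a type assignment $\tau$ with at most $N^{2/3}$ values and numbers $c_i\in[1/L,1]$ be given. Then the following event is overwhelming: either $\|J\|_\op>M$, or
\[
|X|\le C_3|X-J\Phi(X)|
\]
for all $X$ and all $\Phi_i=c_i\Psi_{\tau(i)}(\cdot/c_i)$, where the $\Psi_\tau$ are nonexpansive and vanish at $0$.
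\end{corollary}

\begin{proof}
The class of maps $\Psi$ is invariant under $\Psi\mapsto s^{-1}\Psi(s\,\cdot)$, so we may assume $\|X\|=1$. Then $|X_i/c_i|\le L\sqrt N$. Let $\delta=1/(3MC_3)$. By the Arzel\`a--Ascoli theorem, the restrictions of the maps to the unit ball can be divided into finitely many sets of uniform diameter at most $\delta$. Classify $\Psi$ by the sets containing $2^{-k}\Psi(2^k\cdot)$ for $0\le k\le\lceil\log_2(L\sqrt N)\rceil$. There are $N^{O(1)}$ classes. Two maps in one class differ by at most $\delta(1+2|x|)$ for $|x|\le L\sqrt N$.

Replacing each $\Psi_\tau$ by a fixed representative of its class thus changes $J\Phi(X)$ by at most $3M\delta=1/C_3$ in the norm $\|\cdot\|$. There are $\exp O(N^{2/3}\log N)$ choices of representatives. Apply Proposition~\ref{prop:sphere} to each and take a union bound.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:static}}\label{sec:glue}

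\emph{Step 1: scaling.} Replace $\gamma_{ij}$ by $\gamma_{ij}\sigma_j/\sigma_i$, $X_i$ by $X_i/\sigma_i$, and $\Psi_i$ by $\Phi_i=\sigma_i^{-1}\Psi_i(\sigma_i\cdot)$. This costs a factor $\kappa$ in $C_*$. The matrix $S=(\gamma_{ij}^2)$ now has row sums at most $\theta^2$ and entries at most $\kappa^4/d$. For $k\ge1$, the $j$th column sum of $S^k$ is therefore at most $\theta^{2k-2}\kappa^4\#B(j,k)/d$. By polynomial growth,
\[
\nu^0=\sum_{k\ge0}\theta^{-k}(S^T)^k\mathbf 1
\]
is bounded in terms of $\kappa$ and $\theta$, and $S^T\nu^0\le\theta\nu^0$. Put $\nu=\lceil a\nu^0\rceil$, where $(1+1/a)\theta\le\theta^{1/2}$. Then $S^T\nu\le\theta^{1/2}\nu$. So every principal submatrix of $S$ satisfies the last two conditions in \eqref{eq:profile}, with $\theta^{1/4}$ in place of $\theta$ and with $b=b(\kappa,\theta)$.

\emph{Step 2: adding local estimates.} The doubling condition gives
\[
\sum_{o\in B(i,r)}\frac1{\#B(o,r)}\ge\frac1\kappa,\qquad\sum_{o\in B(i,2r)}\frac1{\#B(o,r)}\le\kappa^2 .
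\]
Let $r\le r_*$ and let $\omega$ be $1/r_*$-slow. Suppose that $|1_{B(o,r)}X|\le|1_{B(o,2r)}X'|+|1_{B(o,2r)}X''|$ for all $o$. Multiplying by $\omega_o(\#B(o,r))^{-1/2}$ and taking the $\ell^2$ norm over $o$, we get
\begin{equation}\label{eq:sum}
|X|_\omega\le\kappa_1\big(|X'|_\omega+|X''|_\omega\big),\qquad\kappa_1=e^3\kappa^{3/2}.
\end{equation}

\emph{Step 3: choice of the signs.} Draw independent uniform signs. Write $J_D$ for the principal submatrix on $D$. There is $M_0=M_0(\kappa)\ge1$ such that $\|J_{B(o,2)}\|_\op\le M_0$ with probability at least $1-2e^{-d}$. Put $M=\kappa_1M_0$, take $C_3=C_3(\theta^{1/4},b,M)$, and fix an integer $r_*\ge4\kappa_1C_3M$.

For $o\in\I$ let $\chi_i=\min\{1,(2-\dist(o,i)/r_*)_+\}$. This cutoff equals one on $B(o,r_*)$. Its support is $D=B(o,2r_*-1)$, where $\chi_i\ge1/r_*$. We have $d\le N:=\#D=O(d)$. A maximal subset of $D$ with mutual distances at least $3$ has bounded size, because its unit balls are disjoint. The balls of radius $2$ around its points cover $D$, so $D$ contains $O(\sqrt d)$ types. Hence, for large $d$, Corollary~\ref{cor:finite} applies to $J_D$, with $c_i=\chi_i/\sigma_i$ and $L=L(\kappa,\theta)$.

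Call $o$ \emph{bad} if $\|J_{B(o,2)}\|_\op>M_0$ or if the event of that corollary fails. This has probability at most $e^{-2cd}$, for some $c>0$ and all large $d$. It depends only on the signs inside $B(o,2r_*)$, so it is independent of the family of events at nodes outside $B(o,4r_*)$. This ball has $O(d)$ nodes.

We use the Lov\'asz local lemma \cite{AS}, as was done for spectral signings in \cite{BL}. It states that finitely many events of probability at most $p$, each independent of all but $n$ others, can be avoided if $ep(n+1)\le1$. For large $d$, any finite set of nodes can therefore be made good. By compactness there is a sign pattern with no bad node. If $\#\I\le e^{cd}$, a union bound shows that all but a fraction $e^{-cd}$ of the patterns have no bad node.

\emph{Step 4: the estimates.} Assume that no node is bad. Then $|1_{B(o,1)}JX|\le M_0|1_{B(o,2)}X|$, and \eqref{eq:sum} gives $|JX|_\omega\le M|X|_\omega$. In particular $\|J_D\|_\op\le M$.

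Put $Y=\Phi(X)$ and $E=X-JY$, and fix $o$. Then $\chi_iY_i=c_i\Psi_i(\chi_iX_i/c_i)$ on $D$, and
\[
\chi X-J\chi Y=\chi E+(\chi J-J\chi)Y .
\]
Let $P_s$ be the restriction to the nodes at distance $s$ from $o$. Then
\[
\chi J-J\chi=\frac1{r_*}\sum_{s=r_*}^{2r_*-1}\big(P_sJP_{s+1}-P_{s+1}JP_s\big).
\]
Each of the two sums is an orthogonal sum of blocks of $J$. So this operator has norm at most $2M/r_*$, and it involves only the nodes in $B(o,2r_*)$. Since $|Y_i|\le|X_i|$, the estimate of Corollary~\ref{cor:finite} for $\chi X$ gives
\[
|1_{B(o,r_*)}X|\le C_3|1_{B(o,2r_*)}E|+\frac{2C_3M}{r_*}|1_{B(o,2r_*)}X| .
\]
By \eqref{eq:sum} and the choice of $r_*$, we have $|X|_\omega\le\kappa_1C_3|E|_\omega+\frac12|X|_\omega$. This proves \eqref{eq:static} with $C_*=\kappa\max\{M,2\kappa_1C_3\}$. Neither $C_*$ nor $r_*$ depends on $K$. \qed

\section{Remarks for the complete graph}\label{sec:complete}

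Let $\gamma_{ij}=g/\sqrt N$ for all $i,j\le N$, with independent uniform signs. Theorem~\ref{thm:main} applies for every $g<1$. For $g>1$, the circular law \cite{TV} gives an eigenvalue of $J$ with real part greater than one, with probability tending to one. The network of the admissible subsystems $\dot x_i=-x_i+w_i$, $y_i=x_i$, is then unstable. So the threshold for random signs is optimal.

Now suppose that \eqref{eq:H2} is only required when the second solution is zero, so that only ordinary gains are known. We have $\|J\|_\op\to2g$ in probability \cite{BS}. For $g<1/2$, the bound $\|w\|_T\le\|J\|_\op(\|w\|_T+\kappa|x^0|)$ and the construction \eqref{eq:V} still give ISS. The next result shows that this is the exact threshold.

\begin{proposition}\label{prop:half}
For every $g>1/2$ there is $q$ such that, with probability tending to one, some array $Y\ne0$ with rows in $\R^q$ satisfies $|Y_i|\le|(JY)_i|$ for all $i$. Consequently the unforced network has a nonzero equilibrium
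\begin{enumerate}
\item[(i)] for identical Lipschitz subsystems, independent of $N$ and of the signs, which satisfy \eqref{eq:H1} and have ordinary gain at most one;
\item[(ii)] for linear subsystems which satisfy \eqref{eq:H1} and \eqref{eq:H2}, but may depend on the node and on the signs.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $m_k$ be the moments of the Marchenko--Pastur law on $[0,4g^2]$. By the moment method \cite{BS}, the diagonal entries of $(J^TJ)^k$ and $(JJ^T)^k$ converge to $m_k$ in mean square. Since $4g^2>1$, we can choose $k$ and $a>0$ with $m_{2k+1}/m_{2k}=(1+2a)^2$.

Choose $\delta\in(0,1/4)$ so small that, with probability tending to one, all $n\times2n$ submatrices of $J$ have norm at most $a/2$, where $n=\lceil\delta N\rceil$. This follows from Hoeffding's inequality and a union bound over supports and nets.

Let $G$ have independent $N(0,q^{-1}\id)$ rows, and put $Y^0=m_{2k}^{-1/2}(J^TJ)^kG$. Given $J$, the rows of $Y^0$ and $JY^0$ are isotropic Gaussian vectors. Their lengths differ from $1$ and $1+2a$, respectively, with mean square error $O(1/q)+o(1)$. Fix a value of $G$ for which the average over the nodes obeys such a bound, and normalize the rows of $Y^0$ to obtain an array $\Omega$. Since $\|J\|_\op$ is bounded, for large $q$ we have $|(J\Omega)_i|\ge1+a$ at all but $n$ nodes.

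Let $\mathcal C=\{r\in[0,1]^N:\sum_i(1-r_i)\le2n\}$. For $r\in\mathcal C$, the array $(1-r)\Omega$ is a convex combination of arrays with at most $2n$ nonzero rows, each of length one. Any $n$ rows of $J((1-r)\Omega)$ thus have total norm at most $\frac a2\sqrt{2n}<a\sqrt n$. So fewer than $n$ rows have length at least $a$. It follows that the continuous map $r\mapsto(\min\{1,|(J(r\Omega))_i|\})_i$ sends $\mathcal C$ into itself. Brouwer's theorem gives a fixed point $r$, and $Y=r\Omega$ is as required.

For (i) take $y=x$ and $\dot x=-x+P_{|w|}(x)$, where $P_s$ is the projection onto the closed ball of radius $s$. Then $\frac d{dt}|x|^2\le-|x|^2+|w|^2$. For (ii) take $y_i=x_i$ and $\dot x_i=-x_i+D_iw_i$, where $D_i$ is a matrix of norm at most one that maps $(JY)_i$ to $Y_i$. In both cases $x=Y$ is an equilibrium.
\end{proof}

Thus neither the incremental estimate nor the restriction on types can simply be dropped. By (ii), no criterion that uses only $J$ and the individual gains can give Theorem~\ref{thm:main} for random signs and $1/2<g<1$.

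\begin{remark}
The bound $\#\I\le e^{cd}$ for random signs is optimal up to the constant $c$. Take an interval of integers with interaction range $d$, and divide it into groups of $d$ consecutive nodes. Use the gain $\theta/\sqrt d$ within groups and zero between them. Consider one group, and let $m=\lceil a\sqrt d\,\rceil$. With probability $2^{-m^2}$ the leading $m\times m$ corner of its matrix is positive. This corner is then symmetric of rank one, with an eigenvalue at least $a\theta$. Independently, the rest of the matrix has norm at most an absolute constant $C$ with probability at least $1/2$. If $a\theta>2C+1$, the Bauer--Fike theorem and continuity of the spectrum give an eigenvalue with real part greater than one. So among $2^{2m^2}=e^{O(d)}$ groups of the subsystems $\dot x_i=-x_i+w_i$, one is unstable with probability tending to one. With infinitely many groups, independent signs fail almost surely, although Theorem~\ref{thm:main} provides a stabilizing pattern.
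\end{remark}

\section{Conclusions}\label{sec:concl}

For networks of admissible subsystems on doubling graphs of large degree, with small individual gains and locally few types, the appropriate aggregation function depends on the signs of the couplings. It is the sum for the worst signs and the Euclidean norm for generic ones. Under the Euclidean small gain condition we have obtained sign patterns and ISS Lyapunov functions with bounds independent of the size of the network. On the complete graph with random signs, the exact thresholds are one for incremental gains and one half for ordinary gains. We have not obtained an explicit bound on the required degree, and the case of graphs without the doubling property remains open.

\begin{thebibliography}{99}\small
\bibitem{ASS} J. Aljadeff, M. Stern, and T. Sharpee, \emph{Transition to chaos in random networks with cell-type-specific connectivity}, Phys. Rev. Lett., 114 (2015), 088101.
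\bibitem{AS} N. Alon and J. H. Spencer, \emph{The Probabilistic Method}, 4th ed., Wiley, 2016.
\bibitem{AEK} J. Alt, L. Erd\H os, and T. Kr\"uger, \emph{Local inhomogeneous circular law}, Ann. Appl. Probab., 28 (2018), pp. 148--203.
\bibitem{BS} Z. Bai and J. W. Silverstein, \emph{Spectral Analysis of Large Dimensional Random Matrices}, 2nd ed., Springer, 2010.
\bibitem{BL} Y. Bilu and N. Linial, \emph{Lifts, discrepancy and nearly optimal spectral gap}, Combinatorica, 26 (2006), pp. 495--519.
\bibitem{Cha} S. Chatterjee, \emph{A generalization of the Lindeberg principle}, Ann. Probab., 34 (2006), pp. 2061--2076.
\bibitem{DRMJ} F. J. D'Amato, M. A. Rotea, A. V. Megretski, and U. T. J\"onsson, \emph{New results for analysis of systems with repeated nonlinearities}, Automatica, 37 (2001), pp. 739--747.
\bibitem{DRW} S. N. Dashkovskiy, B. S. R\"uffer, and F. R. Wirth, \emph{Small gain theorems for large scale systems and construction of ISS Lyapunov functions}, SIAM J. Control Optim., 48 (2010), pp. 4089--4118.
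\bibitem{FK} A. Frieze and R. Kannan, \emph{Quick approximation to matrices and applications}, Combinatorica, 19 (1999), pp. 175--220.
\bibitem{Gor} Y. Gordon, \emph{Some inequalities for Gaussian processes and applications}, Israel J. Math., 50 (1985), pp. 265--289.
\bibitem{JTP} Z.-P. Jiang, A. R. Teel, and L. Praly, \emph{Small-gain theorem for ISS systems and applications}, Math. Control Signals Systems, 7 (1994), pp. 95--120.
\bibitem{Kaw} C. Kawan, \emph{The small-gain condition for infinite networks modeled on $\ell^\infty$-spaces}, arXiv:2503.03925.
\bibitem{LS} J. Lu and R. E. Skelton, \emph{Mean-square small gain theorem for stochastic control: discrete-time case}, IEEE Trans. Automat. Control, 47 (2002), pp. 490--494.
\bibitem{MSS} A. W. Marcus, D. A. Spielman, and N. Srivastava, \emph{Interlacing families I: Bipartite Ramanujan graphs of all degrees}, Ann. of Math., 182 (2015), pp. 307--325.
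\bibitem{May} R. M. May, \emph{Will a large complex system be stable?}, Nature, 238 (1972), pp. 413--414.
\bibitem{MKG} A. Mironchenko, C. Kawan, and J. Gl\"uck, \emph{Nonlinear small-gain theorems for input-to-state stability of infinite interconnections}, arXiv:2007.05705.
\bibitem{Pan13} D. Panchenko, \emph{The Sherrington--Kirkpatrick Model}, Springer, 2013.
\bibitem{Pan18} D. Panchenko, \emph{Free energy in the mixed $p$-spin models with vector spins}, Ann. Probab., 46 (2018), pp. 865--896.
\bibitem{SCS} H. Sompolinsky, A. Crisanti, and H.-J. Sommers, \emph{Chaos in random neural networks}, Phys. Rev. Lett., 61 (1988), pp. 259--262.
\bibitem{TV} T. Tao and V. Vu, \emph{Random matrices: universality of ESDs and the circular law}, Ann. Probab., 38 (2010), pp. 2023--2065.
\bibitem{Ver} R. Vershynin, \emph{High-Dimensional Probability}, Cambridge University Press, 2018.
\bibitem{WG} G. Wainrib and M. N. Galtier, \emph{A local echo state property through the largest Lyapunov exponent}, arXiv:1402.1619.
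\bibitem{WT} G. Wainrib and J. Touboul, \emph{Topological and dynamical complexity of random neural networks}, Phys. Rev. Lett., 110 (2013), 118101.
\bibitem{Zam} G. Zames, \emph{On the input-output stability of time-varying nonlinear feedback systems, Part I}, IEEE Trans. Automat. Control, 11 (1966), pp. 228--238.
\bibitem{MG} \emph{A matrix Gordon inequality for non-convex min-max problems via nested Gibbs measures}, preprint, arXiv:2612.20278.
\bibitem{MC} \emph{A convex Gaussian min-max theorem for matrix variables}, preprint, arXiv:2612.44434.
\end{thebibliography}

\end{document}
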